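# Three Channel Rates Can Force Superpolynomial Queues in Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for adversarial network control are often stated with the number of users $N$ held fixed. We study how they must grow with $N$ in a basic setting: one server, admission control, throughput utility, and a fixed finite set of integer channel rates. We use the $V_T$-constrained adversary of Liang and Modiano, under which an optimal offline schedule never holds more than $V_T$ packets, and we ask for bounds that hold for every time horizon. The answer depends on the arithmetic of the rates. If they lie in a geometric progression, as $\{1,2,4\}$ does, a causal policy that knows $V_T$ achieves no regret and total queue length $O(N^4V_T)$. For every other rate set, such as $\{1,2,3\}$, every causal policy has worst-case regret plus queue length $e^{\Omega(\sqrt N)}V_T$, provided that $V_T\ge N$ and the horizon is at least $e^NV_T$. We nearly match this with no regret and queue length $e^{O(\sqrt{N\ln N})}V_T$. Window-constrained adversaries allow polynomial bounds for every fixed rate set, so the two adversary models are superpolynomially far apart.

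## I. Introduction

A scheduler that cannot see the future generally needs larger buffers than one that can. When traffic and channels are chosen by an adversary, the ratio between the two buffer sizes measures the cost of operating online. One would like this ratio to be independent of the time horizon and to grow only moderately with the size of the network.

Liang and Modiano [1] studied two restrictions on the adversary. Under a *$W$-constrained* adversary, the optimal offline schedule offers enough service for its arrivals in every window of $W$ slots. Under a *$V_T$-constrained* adversary, that schedule only has to keep its total backlog below $V_T$. For fixed $N$, they proved lower bounds of $\Omega(W)$ and $\Omega(V_T)$ on utility regret plus queue length. Their Tracking Algorithm achieves $O(W)$ and $O(\sqrt{TV_T})$, respectively, and they left the second gap open.

These upper bounds are proportional to the number of possible network events, which can be exponential in $N$. Liang and Modiano point out that Andrews and Zhang had removed this dependence for window constraints. We ask whether it can also be removed under the $V_T$-constrained adversary. That is, can a causal policy guarantee

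$$\text{utility regret},\ \text{total queue length}\ \le\ \mathrm{poly}(N)\cdot V_T\qquad\text{for all }T\,?\tag{1}$$

We answer this question for the single-server network that underlies the lower bounds in [1], with $N$ users and throughput utility.

### A. Main Results

Call a set of channel rates *geometric* if it is contained in a geometric progression. For a fixed finite set of integer rates, we prove the following.

- If the rate set is not geometric, then (1) is impossible. Every causal policy, even a randomized one, has worst-case regret plus queue length $e^{\Omega(\sqrt N)}V_T$ when $V_T\ge N$ and $T\ge e^NV_T$. The rates $\{1,2,3\}$ suffice.

- For every rate set, a deterministic policy that knows $V_T$ has regret at most zero and queue length $e^{O(\sqrt{N\ln N})}V_T$ at all times. Hence the optimal factor for non-geometric rates is $\exp(N^{1/2+o(1)})$.

- If the rate set is geometric, the same algorithm, tuned differently, has regret at most zero and queue length $O(N^4V_T)$. Thus (1) is achievable exactly for geometric rate sets.

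### B. Related Work

Window constraints come from Adversarial Queuing Theory [2]. The closest earlier work is by Andrews and Zhang [3], [4], who applied them to a single server with adversarial channels. They showed that infinite rate sets can make every online scheduler unstable. For finite rate sets, they showed that MaxWeight [5] can have queues exponential in $N$, while a tracking algorithm has only quadratic queues. Lim, Jung and Andrews [6] proved that MaxWeight is stable in general adversarial networks with spare capacity, and gave further exponential examples. These exponential lower bounds concern one algorithm, whereas ours applies to all causal policies.

Horizon-free bounds without spare capacity are known for single-commodity routing and load balancing [7], [8]. Related fluctuation bounds, with network-dependent constants, hold for MaxWeight with a fixed set of schedules [9]. Neely [10] treats utility against lookahead benchmarks. Later work addresses bandit feedback [11], [12] and finite-time minimax bounds under stochastic arrivals [13]. We know of no earlier superpolynomial lower bound for all policies with one server and a fixed finite rate set.

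Our proofs borrow several ideas. The lower bound emulates the effect of an infinite rate set [3] through a midpoint recursion in the style of Savitch [14], and it uses Baker's theorem on linear forms in logarithms [15]. The upper bound uses a potential whose nearby gradients all prescribe the same action, in the spirit of Dupuis and Ishii [16]. Isolating a group of long queues across a gap is a device familiar from [6], [8].

### C. Organization of this Paper

Section II describes the model. Section III gives the lower bound and the algorithm for the $V_T$-constrained adversary. Section IV makes the comparison with window constraints, and Section V concludes. Complete proofs are in the appendices.

## II. System Model

There are $N\ge2$ users and slots $t=0,\dots,T-1$. Fix an integer $B$ and a nonempty *rate set* $\mathcal S\subseteq\{1,\dots,B\}$. The network event in slot $t$ specifies, for each user $i$, arrivals $A_i(t)\in\{0,\dots,B\}$ and a channel rate $S_i(t)\in\mathcal S\cup\{0\}$.

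After seeing the event, the controller admits $a_i(t)\in[0,A_i(t)]$ packets for each user and selects at most one user. The selected user receives service $b_i(t)=S_i(t)$, and the others receive none. Queues start empty and evolve as

$$Q_i(t+1)=[Q_i(t)+a_i(t)-b_i(t)]^+ .$$

The utility in slot $t$ is the throughput $\sum_i a_i(t)$. A *causal* policy does not use future events. It may know $T$ and the parameter of the adversary.

**Definition 1.** The rate set $\mathcal S$ is *geometric* if all ratios $r/r'$ with $r,r'\in\mathcal S$ are integer powers of a single number.

### A. Asymptotic Notations

Constants, including those hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $B$. They never depend on $N$, $T$, $V_T$ or $W$.

### B. Performance Metrics

Following [1], the *oracle* knows all events in advance and maximizes total utility subject to ending with empty queues. If it admits $a_i^*(t)$, the *utility regret* of a policy is

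$$\mathcal R_T=\sum_{t=0}^{T-1}\sum_i\big(a_i^*(t)-a_i(t)\big).$$

**Definition 2** ([1]). An event sequence is *$V_T$-constrained* if some optimal oracle schedule has $\sum_iQ_i^*(t)\le V_T$ for all $t$. It is *$W$-constrained* if, under some optimal oracle schedule, each user's admissions are at most its offered service in every window of $W$ slots.

We assume $V_T\ge1$ throughout.

## III. $V_T$-Constrained Adversary Model

### A. Lower Bound on the Tradeoffs

**Theorem 1.** *Suppose that $\mathcal S$ is not geometric. There are constants $c,m_0>0$ such that the following holds whenever*

$$m:=\min\{N,\ V_T,\ \ln(T/V_T)\}\ge m_0 .$$

*For every causal policy, possibly randomized, there is a $V_T$-constrained sequence on which the oracle admits every packet and*

$$\mathbb E\Big[\mathcal R_T+\sum_iQ_i(T)\Big]\ \ge\ e^{c\sqrt m}\,V_T .$$

*The sequences are drawn from a fixed set of $O(N)$ network events.*

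*Proof outline.* We assign prices to users and repeatedly offer to exchange packets of one user for packets of another at equal value. With $O(\ln^2G)$ auxiliary users, these offers compose into an exchange between two distinguished users at any of $\Theta(G)$ well-spaced exchange rates. The price of one distinguished user then takes a random step of mean zero. The oracle makes the exchange exactly when the price is about to fall, which a causal policy cannot do. After $G^2$ steps the oracle is ahead by $\Omega(GV_T/\ln G)$. Appendix A gives the full proof. ∎

Since only $O(N)$ events are used, Theorem 1 also rules out any horizon-free bound of the form $V_T$ times a polynomial in $N$ and the number of events. The Tracking Algorithm has a bound of exactly this form, with $W$ in place of $V_T$, under window constraints [1, Theorem 4 and its proof].

The theorem also applies to pure scheduling. A policy that admits everything has zero regret on these sequences, so the whole bound falls on its queue length.

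### B. Algorithm Performance in $V_T$-Constrained Networks

We now describe the *Layered Pricing Algorithm*. It runs MaxWeight on prices that are roughly exponential in the queue lengths. A penalty term makes the ratio of two prices stick at the exchange rates that the adversary could compose. More complicated exchange rates are included only for longer queues.

The algorithm has one integer parameter $L\ge1$. Set

$$v=V_T+B,\quad d=8+\lceil2\ln B\rceil,\quad K=e^{d/2+4},\quad g=d+10,\quad h=g(N+1).$$

For $\ell\ge0$, let $\mathcal G_\ell$ be the set of numbers in $[1/K,K]$ that are products of at most $N^\ell$ ratios $r/r'$ with $r,r'\in\mathcal S$. These sets are nested and closed under reciprocals. Put

$$\mathcal G=\mathcal G_{\lfloor h/L\rfloor},\qquad w=4vNe^{L/2+4},\qquad D=20NKw|\mathcal G| .$$

Each user has a *level* $n_i\in\{0,\dots,h\}$ that follows $Q_i/D$. For a level $n$, define

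$$\beta_n=e^{(n-h)/2-2},\qquad \phi_n(\lambda)=D\lambda\big(\ln(\lambda/\beta_n)+n-1\big)-D\beta_n .$$

Two distinct users are *neighbors* if $|n_i-n_j|\le d$. A *comparison* is a triple $(i,j,q)$ in which $i,j$ are neighbors and $q\in\mathcal G_\ell$ for $\ell=\lfloor\min(n_i,n_j)/L\rfloor$. We call $\ell$ its *layer*.

For a set of users $H$ and a vector $\mathbf z\in\mathbb R^N$, let

$$\Phi_H(\mathbf z,\mathbf n)=\max_{\lambda\in[0,1]^H}\Big\{\sum_{i\in H}\big[\lambda_iz_i-\phi_{n_i}(\lambda_i)\big]-w\sum_{(i,j,q)}[\lambda_i-q\lambda_j]^+\Big\},\tag{2}$$

where the last sum is over comparisons within $H$, and $\Phi_\varnothing=0$. The objective is strictly concave. The *price vector* $\lambda(\mathbf z)$ is its maximizer when $H$ contains all users.

**Algorithm 1 (Layered Pricing).** Start with all levels equal to $0$. In each slot $t$:

1. Admit all of $A_i(t)$ if $Q_i(t)<(h+3)D$, and none of it otherwise.
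2. Let $\bar\lambda$ be the average of $\lambda(\mathbf z)$ over the cube $\mathcal C_t=\{\mathbf z:\|\mathbf z-\mathbf Q(t)\|_\infty\le v\}$. Serve a user that maximizes $\bar\lambda_iS_i(t)$.
3. Raise $n_i$ by one if $n_i<h$ and $Q_i(t+1)\ge(n_i+1)D$. Lower it by one if $Q_i(t+1)\le(n_i-1)D$.

**Theorem 2.** *On every $V_T$-constrained sequence, Algorithm 1 has $\mathcal R_T\le0$. At all times its total queue length is*

*(a) $e^{O(\sqrt{N\ln N})}V_T$ for any rate set, with $L=\lceil\sqrt{N\ln N}\rceil$;*

*(b) $O(N^4V_T)$ for a geometric rate set, with $L=1$.*

*Proof outline.* The main step shows that all price vectors on $\mathcal C_t$ agree on a user to serve. A disagreement in one layer would force a disagreement in a higher layer, and there are only finitely many layers. The algorithm therefore acts optimally for the prices at $\mathbf Q-\mathbf Q^*$, although it does not know $\mathbf Q^*$. This yields a drift inequality with no additive error. Appendix B gives the full proof. ∎

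**Corollary 1.** *In the model of Section II, guarantee (1) is achievable if and only if $\mathcal S$ is geometric. Otherwise the smallest factor that can replace $\mathrm{poly}(N)$ in (1) lies between $e^{\Omega(\sqrt N)}$ and $e^{O(\sqrt{N\ln N})}$.*

### C. Discussions

For fixed $N$, Theorem 2 replaces $O(\sqrt{TV_T})$ by $O(V_T)$, which is the order of the lower bound in [1, Theorem 5]. This closes the gap left in [1] for the present class of networks.

Algorithm 1 needs $V_T$ but not $T$. Its purpose is to establish what is achievable, and we do not claim that it is computationally efficient.

## IV. $W$-Constrained Adversary Model

The construction behind Theorem 1 keeps one decision of the oracle hidden for an exponentially long time. A window constraint prevents this, and the arithmetic of the rates no longer matters. For pure scheduling, a polynomial bound is due to Andrews and Zhang [4]. We include a version with admission control so that the two adversaries are compared in the same model.

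**Theorem 3.** *For every rate set, some causal policy that knows $W$ has regret $O(NW)$ and total queue length $O(N^4W)$ on every $W$-constrained sequence.*

*Proof outline.* Compute a good schedule for each completed frame. Track it with one virtual queue for each pair of a user and a rate. The virtual network has rate set $\{1\}$, so the analysis of Theorem 2(b) applies. Appendix C gives the full proof. ∎

## V. Conclusions

For one server with fixed integer rates and throughput utility, horizon-free control against a $V_T$-constrained adversary costs a polynomial factor in $N$ if the rates are geometric, and a factor $\exp(N^{1/2+o(1)})$ otherwise. Window constraints show no such dichotomy. A factor $\sqrt{\ln N}$ remains between the exponents of our two bounds. The best polynomial for geometric rates, and upper bounds for nonlinear utilities, are also left open.

## Appendix A. Proof of Theorem 1

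The notation in this appendix is independent of that of Algorithm 1.

The rate ratios generate a finitely generated torsion-free abelian group, which is not cyclic by assumption. Hence two rate ratios $\rho,\sigma\in(1,B]$ are multiplicatively independent. For an integer $y$, let $\theta_y$ be the unique number in $(1/\rho,1]$ of the form $\sigma^y\rho^x$ with $x\in\mathbb Z$.

We use the following case of Baker's theorem [15, Theorem 3.1]. *If $\rho,\sigma$ are multiplicatively independent positive rationals, there is $\kappa>0$ such that $|x\ln\rho+y\ln\sigma|\ge(2+|x|+|y|)^{-\kappa}$ for all integers $(x,y)\ne(0,0)$.*

**Lemma 1.** *For every integer $G\ge2$ there are a positive integer $k=O(\ln G)$ and values $\vartheta_{-G}<\dots<\vartheta_G$ among $\theta_0,\dots,\theta_{2^k}$ whose consecutive gaps are $\Theta(1/G)$.*

*Proof.* Let $\alpha=\ln\sigma/\ln\rho$ and $J=4G+2$. The number $-\log_\rho\theta_y$ is the fractional part of $-y\alpha$. By Dirichlet's theorem, for some $1\le y_0\le J$ the distance $\delta$ from $y_0\alpha$ to the nearest integer is less than $1/J$. Baker's theorem gives $\delta\ge J^{-O(1)}$.

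The points $-jy_0\alpha \bmod 1$, for $0\le j\le\lceil1/\delta\rceil$, therefore meet every interval $[i/J,(i+1)/J)$, and all the indices $jy_0$ are $G^{O(1)}$. Choose one point from each interval with even $i$. ∎

Fix $G=\lfloor e^{c_1\sqrt m}\rfloor$, where $c_1>0$ is a small constant chosen below. Let $L$ be the least integer with

$$\rho^L\ge B^24^kG^2,\tag{3}$$

and let $R=\lceil\rho^L\rceil$. Then $L=O(\ln G)$. Fix $r_0\in\mathcal S$, and let $M$ be the largest multiple of $r_0$ with $B(k+4)M\le V_T/2$. Since $V_T\ge m\ge m_0$ and $k=O(\sqrt m)$, we have $M=\Theta(V_T/k)$.

### 1) Users and prices

There are *tiers* $s=0,\dots,k$. Each tier has three *ladders*, and each ladder consists of $L$ users called *rungs* $0,\dots,L-1$. Rung $0$ is the *head*.

Every ladder carries an integer *label*, initially $0$. Rung $j$ of a tier-$s$ ladder with label $y$ has price

$$\lambda=\theta_y\,\rho^{-(sL+j)}\le1 .$$

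Any remaining users have price zero and receive no arrivals or service. Labels and prices are bookkeeping for the adversary, so changing them takes no time.

Call two users *linked* if the ratio of their prices is a ratio of rates. We use three kinds of links.

- Consecutive rungs of a ladder are linked.
- The last rung of a ladder is linked to the head of any ladder in the next tier that has the same label.
- Two ladders in one tier whose labels differ by at most one have a pair of linked rungs, one of which is a head.

The third claim is clear for equal labels. For labels $y$ and $y+1$, write $\theta_{y+1}=\sigma\theta_y\rho^{-j}$. Then $1/\rho<\rho^j<\rho\sigma\le\rho^L$, so $0\le j<L$. The head of the ladder labelled $y+1$ has $\sigma$ times the price of rung $j$ of the other.

### 2) Offers

Suppose $r\lambda_i=r'\lambda_j$ with $r,r'\in\mathcal S$. An *offer* of type $(i,j,r,r')$ takes two slots. In the first, $r'$ packets arrive for $j$ and all channels are off. In the second, nothing arrives, $S_i=r$, $S_j=r'$, and all other channels are off.

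Serving $j$ *declines* the offer and leaves the queues as they were. Serving $i$ *accepts* it and replaces $r$ packets of $i$ by $r'$ packets of $j$. Both choices preserve the *value* of the backlog, meaning its price-weighted size.

For now we use a *fluid oracle*. It admits everything and may accept any fraction of an offer. We round it to an ordinary schedule at the end.

A *pass* along a path of at most $L$ links makes $BM$ offers on each link in turn. It is padded with idle slots to length $2BML$. During a pass the fluid oracle can carry a parcel along the path at constant value, provided that the parcel amounts to at most $BM$ packets at each user.

Let $\mu_s=M/R^s$. A parcel of value $\mu_s$ amounts to at most $BM$ packets at a tier-$s$ head or at any rung of tier $s-1$, because these prices exceed $\rho^{-sL-1}$.

### 3) The recursion

Let $X,Y$ be distinct tier-$s$ ladders whose labels $y,y'$ satisfy $|y-y'|\le2^{k-s}$. The event sequence $\mathrm{Transfer}(s,X,Y)$ is defined as follows.

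If $s=k$, make $R$ passes from the head of $X$ to the head of $Y$, crossing by a link of the third kind.

If $s<k$, give the three ladders $X',Z',Y'$ of tier $s+1$ the labels $y$, $\lfloor(y+y')/2\rfloor$ and $y'$. Then repeat the following $R$ times.

1. Make a pass from the head of $X$ down to the head of $X'$.
2. Run $\mathrm{Transfer}(s+1,X',Z')$.
3. Run $\mathrm{Transfer}(s+1,Z',Y')$.
4. Make a pass from the head of $Y'$ up to the head of $Y$.

**Lemma 2.** *Suppose the fluid oracle holds value $\mu_0$ at the head of $X$ and nothing in tiers $1,\dots,k$. Then $\mathrm{Transfer}(0,X,Y)$ has the following properties.*

*(i) The oracle can leave this value in place or move all of it to the head of $Y$. It uses at most $B(k+2)M+B$ packets of storage, and it holds nothing in a tier when that tier is relabelled.*

*(ii) The quantities $\|\Delta\lambda\|_\infty$, summed over all relabellings, total at most $G^{-2}$. Each has a fixed upper bound, and these bounds also total at most $G^{-2}$.*

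*(iii) The duration is at most $Me^{O(\ln^2G)}$. Neither it nor the relabelling times depend on the labels.*

*Proof.* Declining every offer leaves the value in place. For the other option, downward induction on $s$ shows that a tier-$s$ call can move value $\mu_s$ between the two heads, as $R$ parcels of value $\mu_{s+1}$. All deeper tiers are empty at the start and end of the call.

At any time, the heads of tier $s$ hold value at most $\mu_s$, and at most one parcel is on the other rungs. An offer in progress adds at most $B$ packets. This proves (i).

There are $(2R)^s$ calls at tier $s$. For $s<k$, each changes prices by at most $\rho^{-(s+1)L}$. Since $R\le2\rho^L$, these bounds total at most $\sum_{s<k}4^s\rho^{-L}\le G^{-2}$ by (3). This proves (ii).

There are $O((2R)^{k+1})$ passes, all of the same length, which gives (iii). ∎

### 4) The random event sequence

Fix two tier-0 ladders $X$ and $Y$. The label of $X$ stays $0$, so its head has price $1$. The label of $Y$ is chosen in $\{0,\dots,2^k\}$ so that its head price $\theta$ is one of the values in Lemma 1, initially $\vartheta_0$. Run $G^2$ rounds, each as follows.

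1. Deliver $M$ packets to the head of $X$, one per slot, with all channels off.
2. Run $\mathrm{Transfer}(0,X,Y)$.
3. Unless $\theta=\vartheta_{\pm G}$, use fresh randomness to move $\theta$ to one of its two adjacent values, with probabilities that make $\mathbb E\,\Delta\theta=0$.
4. Turn on only the head of $Y$ if $\Delta\theta<0$, and only the head of $X$ otherwise. Keep it on at rate $r_0$ while the fluid oracle has at least $r_0$ packets there. Pad this step with idle slots to length $2BM$.

The fluid oracle looks ahead and moves its $M$ packets in step 2 exactly when $\Delta\theta<0$ in step 3. Between rounds it holds fewer than $r_0$ packets, all at the head of $Y$. Its queue vector $\mathbf Q^f$ therefore always has total size at most $B(k+4)M\le V_T/2$.

Let $\tau$ be the number of moves of $\theta$. Since $\theta$ is a martingale, its final mean squared displacement is $O(G^{-2}\,\mathbb E\tau)$. If it reaches an endpoint with probability at least $1/2$, that mean squared displacement is $\Omega(1)$. Otherwise $\tau=G^2$ with probability at least $1/2$. In both cases $\mathbb E\tau=\Omega(G^2)$, and so

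$$\mathbb E\sum_{\text{rounds}}[-\Delta\theta]^+=\tfrac12\,\mathbb E\sum_{\text{rounds}}|\Delta\theta|=\Omega(G).\tag{4}$$

### 5) The loss of a causal policy

Let $P(t)$ be the number of packets the policy has rejected before time $t$. Define

$$\Gamma=\max_t\ \mathbb E\Big[P(t)+\sum_iQ_i(t)\Big],\qquad \Lambda=P+\lambda\cdot(\mathbf Q-\mathbf Q^f).$$

We follow $\Lambda$ through the four kinds of change.

- *Arrival slots.* Prices are at most $1$, so $\Lambda$ does not decrease.
- *Service slots.* The fluid oracle removes value exactly $\max_i\lambda_iS_i$, and the policy removes at most that much. Again $\Lambda$ does not decrease.
- *Relabellings in step 2.* The oracle holds nothing at the affected users, so $\Lambda$ falls by at most $\|\Delta\lambda\|_\infty\sum_iQ_i$. By Lemma 2(ii) and (iii), the expected loss over all $G^2$ rounds is at most $\Gamma$.
- *Step 3.* All prices on $Y$ are proportional to $\theta$. The policy's queues and the oracle's leftover packets are determined before the move, so they contribute zero in expectation. The $M/\theta$ transferred packets are present only when $\Delta\theta<0$, and they contribute at least $M[-\Delta\theta]^+$.

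Initially $\Lambda=0$, and finally $\mathbb E\Lambda\le\Gamma$. By (4), $\Gamma\ge\Omega(GM)-\Gamma$. Hence

$$\Gamma=\Omega(GV_T/\ln G).\tag{5}$$

### 6) Rounding and completion

The construction uses $3L(k+1)=O(\ln^2G)$ users. It also uses only $O(\ln^2G)$ offer types and events, since every link joins consecutive rungs, joins the ends of ladders in consecutive tiers, or joins a head of tier $k$ to a rung of tier $k$.

For each type, let an ordinary schedule accept an offer exactly when the integer part of the fluid oracle's cumulative accepted amount increases. Its cumulative admissions minus service for user $i$ differ from $Q_i^f(t)$ by at most some $E_i$, with $\sum_iE_i=O(\ln^2G)$. A queue length is the largest net input over an interval ending at the current time. Since $Q_i^f\ge0$, this schedule has $Q_i^*(t)\le Q_i^f(t)+2E_i$.

Choose $c_1$ small enough that there are at most $m\le N$ users, that $2\sum_iE_i\le m/2\le V_T/2$, and that the total duration is at most $(e^m-1)V_T$. The ordinary schedule then never holds more than $V_T$ packets.

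Cut the sequence at a time attaining $\Gamma$. Append at most $V_T$ service slots that empty the ordinary schedule's queues, and idle until $T$. This schedule admits everything and ends empty, so it is optimal and the sequence is $V_T$-constrained.

The policy's regret equals its number of rejections, and the appended slots remove at most $BV_T$ of its packets. By (5),

$$\mathbb E\Big[\mathcal R_T+\sum_iQ_i(T)\Big]\ge\Gamma-BV_T\ge e^{c\sqrt m}V_T$$

for suitable $c$ and $m_0$. The random sequence does not depend on the policy's random choices, so some realization of it satisfies the same bound. ∎

## Appendix B. Proof of Theorem 2

### 1) Queue length

The admission rule gives

$$Q_i(t)\le(h+4)D=O\big(N^3e^{L/2}|\mathcal G|\,V_T\big).\tag{6}$$

A product of at most $p$ rate ratios has the form $\prod_{r\in\mathcal S}r^{x_r}$ with $|x_r|\le p$. Hence $|\mathcal G|\le(3N^{h/L})^B$. Since $h=O(N)$, this proves the bound in (a). If $\mathcal S$ is geometric, only $O(1)$ products of rate ratios lie in $[1/K,K]$, which proves the bound in (b).

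For the regret we prove a slightly more general statement, which is also needed in Appendix C.

**Proposition 1.** *Let $(\mathbf a^*,\mathbf b^*)$ be any schedule for which there are vectors $\mathbf Q^*(t)\in[0,V_T]^N$ satisfying $\mathbf Q^*(t+1)\ge\mathbf Q^*(t)+\mathbf a^*(t)-\mathbf b^*(t)$. Then Algorithm 1 admits at least as many packets in total as this schedule.*

### 2) Basic properties of the prices

Write $x_i=z_i/D-n_i$. Call $(\mathbf z,\mathbf n)$ *valid* if $x_i\in[-1.01,1.01]$ whenever $n_i<h$, and $x_i\in[-1.01,3.01]$ whenever $n_i=h$. Since $2v\le D/100$, every point of $\mathcal C_t$ is valid with the levels of slot $t$.

For a comparison $e=(i,j,q)$, let $\chi_e=\mathbf 1_i-q\mathbf 1_j$, where $\mathbf 1_i$ is the $i$th unit vector. The maximizer in (2) is positive because $\phi_n'(0+)=-\infty$. Its optimality conditions are

$$z_i=D\big(\ln(\lambda_i/\beta_{n_i})+n_i\big)+\nu_i+\sum_e\tau_e(\chi_e)_i .\tag{7}$$

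Here $\nu_i\ge0$, and $\nu_i=0$ unless $\lambda_i=1$. Also $\tau_e\in[0,w]$, with $\tau_e=w$ if $\chi_e\cdot\lambda>0$ and $\tau_e=0$ if $\chi_e\cdot\lambda<0$.

Each user belongs to at most $2N|\mathcal G|$ comparisons, so the last sum in (7) is at most $D/10$ in absolute value. Recall that $\beta_h=e^{-2}$. For every $H$ and every valid pair, (7) gives

$$e^{-2}\le\lambda_i/\beta_{n_i}\le e^2,\qquad \lambda_i=1\Rightarrow n_i=h,\qquad x_i>2.5\Rightarrow\lambda_i=1.\tag{8}$$

In particular, neighbors have price ratio in $[1/K,K]$, and

$$n_i-n_j>d\ \Rightarrow\ \lambda_i>B\lambda_j.\tag{9}$$

### 3) Nearby prices agree

**Lemma 3.** *The user served in slot $t$ maximizes $\lambda_i(\mathbf z)S_i(t)$ for every $\mathbf z\in\mathcal C_t$.*

*Proof.* Take $\mathbf z,\mathbf z'\in\mathcal C_t$, with prices $\lambda,\lambda'$, and let $u_i=\lambda_i'/\lambda_i$. Call a comparison $(i,j,q)$ an *arc* from $i$ to $j$ if

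$$\lambda_i/\lambda_j\le q\le\lambda_i'/\lambda_j' .$$

Call the arc *strict* if both inequalities are strict. Along an arc $u_i\ge u_j$, and along a strict arc $u_i>u_j$. We will show that strict arcs do not exist.

If $\tau_e'>\tau_e$, then $e$ is an arc. If $\tau_e'<\tau_e$, then $(j,i,1/q)$ is an arc, and its vector is $-\chi_e/q$. Subtracting the two instances of (7) therefore gives

$$F_i:=z_i'-z_i-D\ln u_i-(\nu_i'-\nu_i)=\sum_{\text{arcs }e}f_e(\chi_e)_i,\tag{10}$$

where $f_e\ge0$, and $f_e\ge w$ on strict arcs. Every arc satisfies $\chi_e\cdot\lambda\le0\le\chi_e\cdot\lambda'$. Consequently, if no arc enters a set $X$ and no arc leaves a set $Y$, then

$$\sum_{k\in X}\lambda_k'F_k\ge\sum_{e=(i,j,q)\text{ leaving }X}f_e\lambda_i',\qquad \sum_{k\in Y}\lambda_kF_k\le-\sum_{e=(i,j,q)\text{ entering }Y}f_e\,q\lambda_j.\tag{11}$$

*Step 1: prices move little.* Suppose $\max_iu_i>1$, and let $X$ be the set where the maximum is attained. No arc enters $X$. On $X$ we have $\lambda_i<1$, so $\nu_i=0$. By (11), some $i\in X$ has $F_i\ge0$, which gives $D\ln u_i\le\|\mathbf z'-\mathbf z\|_\infty$. Exchanging $\mathbf z$ and $\mathbf z'$, we conclude that

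$$D|\ln u_i|\le\|\mathbf z'-\mathbf z\|_\infty\le2v\qquad\text{for all }i.$$

Thus $\lambda(\cdot)$ is continuous on $\mathcal C_t$, and $|F_i+\nu_i'-\nu_i|\le4v$.

*Step 2: a strict arc connects to high levels on both sides.* Suppose a strict arc exists, and choose one, $(i,j,q)$, whose layer $\ell$ is largest. Let $X$ be the set of users from which $i$ can be reached along arcs, and let $Y$ be the set reachable from $j$. We have $u\ge u_i$ on $X$ and $u\le u_j$ on $Y$, so these sets are disjoint. By (11),

$$\sum_{k\in X}\lambda_k'F_k\ge w\lambda_i',\qquad \sum_{k\in Y}\lambda_kF_k\le-w\lambda_i .$$

If $\nu_k'\ge\nu_k$ throughout $X$, then some $k\in X$ has $\lambda_k'\ge w\lambda_i'/(4vN)=e^{L/2+4}\lambda_i'$. By (8), $n_k\ge n_i+L$. Otherwise we are in an exceptional case: some $k\in X$ has $\lambda_k=1$, so $n_k=h$ and $u_k\le1$.

Likewise, either $Y$ contains a user of level at least $n_i+L$, or, exceptionally, some $k\in Y$ has $\lambda_k'=1$, so $n_k=h$ and $u_k\ge1$.

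The two exceptional cases cannot both occur, because $u$ is strictly larger on $X$ than on $Y$. Hence $h\ge n_i+L$. It follows that both $X$ and $Y$ contain a user of level at least $n_i+L\ge(\ell+1)L$.

*Step 3: a strict arc exists in a higher layer.* Call a user *high* if its level is at least $(\ell+1)L$, and *low* otherwise. At least one of $i,j$ is low.

By Step 2, there is a simple directed path that starts and ends at high users and uses the arc $(i,j,q)$. Let $p$ be the last high user on it up to and including $i$. Let $p'$ be the first high user from $j$ onward.

The subpath from $p$ to $p'$ has fewer than $N$ arcs. Each has a low endpoint, so its ratio lies in $\mathcal G_\ell$. The product $q^*$ of these ratios is thus a product of at most $N^{\ell+1}$ rate ratios, and

$$\lambda_p/\lambda_{p'}<q^*<\lambda_p'/\lambda_{p'}' .$$

Each of $p,p'$ has a low neighbor, so both levels lie in $[(\ell+1)L,(\ell+1)L+d)$. Hence $p$ and $p'$ are neighbors, which forces $q^*\in[1/K,K]$. Therefore $(p,p',q^*)$ is a strict arc of layer at least $\ell+1$. This contradicts the choice of $\ell$, so there are no strict arcs.

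*Step 4: conclusion.* Let $i$ be the served user, and suppose $\lambda_i(\mathbf z)S_i<\lambda_j(\mathbf z)S_j$ for some $j$ and some $\mathbf z\in\mathcal C_t$. Since $\bar\lambda_iS_i\ge\bar\lambda_jS_j$ and prices are continuous, the opposite strict inequality holds at some $\mathbf z'\in\mathcal C_t$. Both rates are then positive, and (9) shows that $i,j$ are neighbors. So $(i,j,S_j/S_i)$ is a strict arc, which is impossible. ∎

### 4) The potential

Let $\varphi_n(z)=\max_{0\le\lambda\le1}\{\lambda z-\phi_n(\lambda)\}$. With $x=z/D-n$,

$$D\beta_n\le\varphi_n(z)\le D\beta_n(e^x+1),\tag{12}$$

with equality on the right when $x\le2$.

For a valid pair and $i\in H$,

$$\varphi_{n_i}(z_i)-\tfrac1{10}D\beta_{n_i}\ \le\ \Phi_H-\Phi_{H\setminus\{i\}}\ \le\ \varphi_{n_i}(z_i).\tag{13}$$

The right inequality follows by dropping the penalties that involve $i$. For the left, combine the maximizers for $H\setminus\{i\}$ and $\{i\}$. By (8), each of the at most $2N|\mathcal G|$ additional penalties is at most $wK\beta_{n_i}$.

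Define

$$\Psi(\mathbf z,\mathbf n)=\max_H\Big\{\Phi_H(\mathbf z,\mathbf n)-D\sum_{s=1}^{|H|}\beta_{h-gs}\Big\}.$$

The empty set shows that $\Psi\ge0$. The maximization over $H$ will remove nearly empty queues, at which service can be wasted.

**Lemma 4.** *Let $H$ attain $\Psi$ at a valid pair. Every user in $H$ has level at least $10$, and every user of level $h$ is in $H$. Moreover, $n_i-n_j>d$ for all $i\in H$ and $j\notin H$.*

*Proof.* By (12) and (13), adding a user $i$ to any set increases $\Phi$ by an amount between $e^{-1/2}D\beta_{n_i}$ and $e^4D\beta_{n_i}$. Let $s=|H|$. Removing $i\in H$ cannot improve the objective, so $n_i\ge h-gs-8$. Adding $j\notin H$ cannot improve it either, so $n_j\le h-g(s+1)+1$. The claims follow from $g=d+10$ and $h=g(N+1)$. ∎

From now on, let $\mathbf z(t)=\mathbf Q(t)-\mathbf Q^*(t)$. Both $\mathbf z(t)$ and $\mathbf z(t+1)$ lie in $\mathcal C_t$.

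**Lemma 5.** *The level changes at the end of slot $t$ do not increase $\Psi(\mathbf z(t+1),\cdot)$.*

*Proof.* Make the changes one at a time. Validity is preserved throughout. Suppose user $i$ leaves level $n$, and let $x=z_i(t+1)/D-n$.

For an upward change, $x\in[0.99,1.01]$, and (12) gives

$$\varphi_n-\varphi_{n+1}=D\beta_n(1-e^{-1/2})(e^x-e^{1/2})>\tfrac1{10}D\beta_n .$$

For a downward change, $x\in[-1.01,-0.99]$, and

$$\varphi_n-\varphi_{n-1}=D\beta_n(e^{1/2}-1)(e^{-1/2}-e^x)>\tfrac1{10}D\beta_n .$$

The quantity $\Phi_{H\setminus\{i\}}$ does not depend on $n_i$. Apply the left side of (13) before the change and the right side after it. This shows that no $\Phi_H$ increases. ∎

### 5) Proof of Proposition 1

Fix a slot $t$ with levels $\mathbf n$, and let $H$ attain $\Psi(\mathbf z(t+1),\mathbf n)$. By Lemma 4, no comparison joins $H$ to its complement. The maximizer for $\Phi_H$ is therefore the restriction of $\lambda(\mathbf z(t+1))$ to $H$. Extend it by zeros and call the result $\hat\lambda$.

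Users in $H$ have $Q_i(t)>9D>B$, so they waste no service. Using the same $H$ and $\hat\lambda$ as candidates at $\mathbf z(t)$ gives

$$\Psi(\mathbf z(t+1),\mathbf n)-\Psi(\mathbf z(t),\mathbf n)\le\hat\lambda\cdot\big(\mathbf z(t+1)-\mathbf z(t)\big)\le\hat\lambda\cdot(\mathbf a-\mathbf a^*)-\hat\lambda\cdot(\mathbf b-\mathbf b^*).$$

First consider service. If the served user is in $H$, Lemma 3 gives $\hat\lambda\cdot\mathbf b\ge\hat\lambda\cdot\mathbf b^*$. Otherwise Lemmas 3 and 4 and (9) show that every channel in $H$ is off, and both sides are zero.

Next consider admissions. If $Q_i(t)<(h+3)D$, then $a_i=A_i\ge a_i^*$. Otherwise $n_i=h$ and $x_i>2.5$, so $i\in H$ and $\hat\lambda_i=1$. In both cases $\hat\lambda_i(a_i-a_i^*)\le a_i-a_i^*$.

Write $\Psi_t$ for the potential at the start of slot $t$. Together with Lemma 5, these estimates give

$$\Psi_{t+1}-\Psi_t\le\sum_i\big(a_i(t)-a_i^*(t)\big).$$

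Initially all levels are zero, so Lemma 4 forces $H=\varnothing$ and $\Psi_0=0$. Summing over $t$ and using $\Psi_T\ge0$ proves the proposition. Applying it to the oracle gives $\mathcal R_T\le0$, which completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

Divide time into frames of $W$ slots. As in [1], at the end of each frame compute a *reference schedule* for it. This schedule maximizes admissions subject to each user's admissions being at most its service within the frame. In a final incomplete frame the reference does nothing. The oracle is feasible for each complete frame, so the reference admits at most $NBW$ fewer packets in total.

*Admissions.* Keep a credit for each user, initially zero. In each slot, admit as many arrivals as the credit allows and deduct them. At the end of a frame, add the reference's admissions for that frame.

If the credit is $C$ at the start of a frame and $A$ packets arrive in it, the new credit is at most $[C-A]^++A=\max(C,A)$. Credits therefore never exceed $BW$, and the regret is at most $2NBW$. For each user, the policy's cumulative admissions trail the reference's by an amount in $[0,2BW]$.

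*Scheduling.* Create a virtual user $(i,r)$ for each user $i$ and each $r\in\mathcal S$. Its rate in slot $t$ is $1$ if $S_i(t)=r$, and $0$ otherwise. It receives one packet in slot $t$ if the reference served $i$ at rate $r$ in slot $t-W$. This information is available causally. Run Algorithm 1 on the virtual network with $L=1$ and with $W$ in place of $V_T$. Serve $i$ whenever it serves some $(i,r)$.

Consider the virtual schedule that admits everything and serves as the reference does. It satisfies the hypothesis of Proposition 1 with

$$Q^*_{(i,r)}(t)=W-\#\{\text{reference services of }i\text{ at rate }r\text{ in }[t-W,t)\}.$$

Hence Algorithm 1 rejects no virtual packet. By (6), each virtual queue is $O(N^3W)$.

On any interval, the policy therefore gives each user at least the reference's service minus $O(N^3W)$. It admits at most $2BW$ more than the reference. The reference's own admissions minus service on the interval are at most $2BW$. Thus every real queue is $O(N^3W)$, and their sum is $O(N^4W)$. ∎
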